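# Multi-Server Secure Aggregation with Mobile Users: How Much Key Does Changing Servers Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server secure aggregation, each of $K$ users uploads to one of $U$ servers, and the servers broadcast to one another. Every server must learn the sum of the inputs, while prescribed sets of inputs stay hidden from it and its colluding users. Known key rates for this model tie each user to one server. We ask what happens when aggregation is repeated and users change servers between rounds. We assume a known periodic schedule, inputs that are uniform and independent across users and rounds, and servers that do not collude with each other. Each sum is decoded in its own round, and the key is amortized over the rounds.

We determine the optimal key rate at minimum communication in two settings. The first has an arbitrary schedule and arbitrary security sets, with either no collusion or enough users outside each pair of security and collusion sets. The second has equally loaded servers and protects any $s$ users against any $t$ colluders. There we give the optimum over all schedules in closed form, for all $s$ and $t$.

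For example, protect any half of the users, without collusion, using the best number of equally loaded servers. For $K$ a power of two, the optimal key rate is $\Theta(\sqrt K)$ with static users, $\Theta(\log K)$ with mobile users and memoryless servers, and exactly $1$ when the servers may also use earlier uploads.

## I. Introduction

Secure aggregation lets a federated learning system add its users' updates without reading them [3]. Perfect security requires correlated keys, and their total size is a basic cost of the system.

Li, Zhang, He and Caire [1] study this cost for several servers under heterogeneous security constraints. Their main parameter $e^*$ counts three things: protected users at the curious server, colluding users who need keys, and other servers whose users are all protected or colluding. The last count reflects their observation that a single unknown input masks a server's whole broadcast.

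Thus $e^*$ is large when the adversary can align its targets with the clusters. But learning takes many rounds, and a user need not report to the same server in each of them. One choice of targets cannot be aligned with every association. This suggests our question: *how much key is needed if users change servers between rounds?*

The main difficulty is that a server can now hold information about users who have left it, so its broadcast need not depend only on its current cluster. The keys must also cancel in every round, although they are shared among rounds.

### A. Related Work

With one server, the optimal key rate is $K-1$ when all inputs are protected [4], and [5] determines it for arbitrary security and collusion sets. With $U$ servers of $V$ users each, all inputs protected and $t$ colluders, it is $\min\{U+V+t-2,K-1\}$ [2]. The heterogeneous extension is [1], whose model we follow. Both [1] and [2] treat one round with a fixed association.

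The closest earlier idea is in [6]. There a user talks to several relays within one round and reuses its key on these links, which is safe because the relays do not hear one another. Our users have one link per round, our servers hear every broadcast, and users may collude. Sun [7] spreads a few sharings of zero over several sums routed along different trees, for parties joined by private links. Our keys are shared among rounds in the same spirit.

Paying only for the fraction of symbols that an observer sees goes back to [8], and masking messages with other messages to [9]. The multi-round leakage in [10] comes from partial participation and slowly changing inputs, which our model excludes. To our knowledge, key rates under a changing association have not been studied.

### B. Summary of Contributions

- For arbitrary security sets and any periodic schedule, we find the optimal key rate at minimum communication under either of two conditions (Theorem 1). It is a fractional version of $e^*$.
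- Suppose the loads are equal, every user is protected, and each security set together with a collusion set misses at least $U$ users. Then the best schedule needs exactly $1/U$ of the single-server key rate (Corollary 1).
- For threshold constraints and equal loads, we find the optimal key rate at minimum communication over all schedules, both with and without server memory (Theorem 2).

All converses allow nonlinear coding across rounds. All results hold over every finite field, for sufficiently long inputs.

*Paper Organization:* Sections II and III give the model and the results. Sections IV and V contain the converses and the schemes, and Section VI proves that the schemes are secure.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. A set as a subscript collects the variables of its users over all rounds. Entropy is measured in units of one input, that is, $L$ symbols of $\mathbb F_q$.

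## II. Problem Formulation

There are $U\ge2$ servers and a set $\mathcal K$ of $K=\sum_uV_u$ users, where $V_u\ge1$. An *association* partitions $\mathcal K$ into clusters of sizes $V_1,\dots,V_U$, one for each server. A *schedule* is a publicly known sequence of associations with some period $P$. The cluster of server $u$ in round $r$ is $\mathcal K_{u,r}$.

A scheme runs for $n$ rounds, where $P$ divides $n$. In round $r$, user $i$ obtains an input $W_{i,r}\in\mathbb F_q^L$. All inputs are independent and uniform. User $i$ holds a key $Z_i$, which is a function of a source key of $L_{Z_\Sigma}$ symbols that is independent of the inputs.

**Communication protocol.** In round $r$, user $i$ uploads $X_{i,r}$ to its current server. This is a function of $Z_i$ and $W_{i,1},\dots,W_{i,r}$, and has $L_X$ symbols. Server $u$ then broadcasts $Y_{u,r}$, of $L_Y$ symbols. This is a function of all uploads it has received and of the broadcasts of earlier rounds. The servers are *memoryless* if $Y_{u,r}$ depends only on the uploads to $u$ in round $r$.

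The *view* $\Pi_k$ consists of all uploads to server $k$ and all broadcasts of the other servers. Correctness requires that, for all $k$ and $r$, the part of $\Pi_k$ from the first $r$ rounds determines $\Sigma_r=\sum_iW_{i,r}$.

**Security model.** Let $\mathfrak S$ and $\mathfrak T$ be families of security sets and collusion sets, each closed under taking subsets. As in [1], collusion sets have at most $K-2$ users. We require

$$I(\Pi_k;W_{\mathcal S}\mid \Sigma_1,\dots,\Sigma_n,W_{\mathcal T},Z_{\mathcal T})=0\qquad\forall k\in[U],\ \mathcal S\in\mathfrak S,\ \mathcal T\in\mathfrak T.\tag{1}$$

This concerns the whole view, even for memoryless servers.

**Performance metrics.** The rates are $R_X=L_X/L$, $R_Y=L_Y/L$ and $R_{Z_\Sigma}=L_{Z_\Sigma}/(nL)$. The region $\mathcal R^*$ is the closure of the triples achievable for some $n$ and $L$. Lemma 1 below shows that $R_X,R_Y\ge1$. We define

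$$R^*_{Z_\Sigma}=\min\{R:(1,1,R)\in\mathcal R^*\}.$$

We call $\mathcal R^*$ a *box* if it equals $\{R_X\ge1,\ R_Y\ge1,\ R_{Z_\Sigma}\ge R^*_{Z_\Sigma}\}$. In that case extra communication saves no key.

### A. Auxiliary Definitions

**Definition 1 (Bystanders).** The *bystanders* of $(\mathcal S,\mathcal T)\in\mathfrak S\times\mathfrak T$ are the users in $\mathcal B=\mathcal K\setminus(\mathcal S\cup\mathcal T)$. The pair is *proper* if $\mathcal S\cap\mathcal T=\emptyset$ and $\mathcal B\ne\emptyset$.

Removing $\mathcal T$ from $\mathcal S$ does not change (1). If $\mathcal B=\emptyset$, one more user can be removed from $\mathcal S$, since the sums and the other inputs determine its inputs. For a proper pair, $W_{\mathcal S}$ is independent of the conditioning in (1), and $\Pi_k$ determines the sums. Hence (1) is equivalent to

$$I(W_{\mathcal S};\Pi_k,W_{\mathcal T},Z_{\mathcal T})=0\qquad\text{for all $k$ and all proper pairs.}\tag{2}$$

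**Definition 2 (Occupancy and $\bar e$).** Let $f_{i,u}$ be the fraction of rounds that user $i$ spends at server $u$. A user is *protected* if it lies in some security set. Put $b_i=\max_uf_{i,u}$ for protected users and $b_i=0$ for the others. Write $f(\mathcal A,u)=\sum_{i\in\mathcal A}f_{i,u}$ and $b(\mathcal A)=\sum_{i\in\mathcal A}b_i$. Define

$$\bar e=\max_{k,\ (\mathcal S,\mathcal T)\text{ proper}}\Big[b(\mathcal T)+f(\mathcal S,k)+\sum_{u\ne k}\big(1-f(\mathcal B,u)\big)^+\Big].\tag{3}$$

**Definition 3 (Blocks).** Fix $k$ and a proper pair, and let $\mathcal H=\mathcal K\setminus\mathcal T$. The *blocks* of round $r$ are the singletons $\{i\}$ with $i\in\mathcal H\cap\mathcal K_{k,r}$ and the nonempty sets $\mathcal H\cap\mathcal K_{u,r}$ with $u\ne k$. They partition $\mathcal H$. A block is *exposed* if it lies inside $\mathcal S$.

**Example 1.** Six users form three couples, and each of three servers hosts one couple. The security sets are the subsets of a couple, and nobody colludes. If the couples stay in place, then $\bar e=2$. If every couple moves to the next server after each round, then $f_{i,u}=1/3$ and $\bar e=2/3$.

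## III. Main Result

**Theorem 1.** *Fix a schedule and families $\mathfrak S,\mathfrak T$. Then $R^*_{Z_\Sigma}=\bar e$ under either of the following conditions.*

1. *Every proper pair satisfies $b(\mathcal B)\ge1$ and $f(\mathcal B,u)\ge1$ for all $u$.*
2. *$\mathfrak T=\{\emptyset\}$.*

*Under Condition 1, $\mathcal R^*$ is a box.*

**Corollary 1.** *Suppose that all $V_u$ are equal, every user is protected, and $a^*=\max_{\mathcal S,\mathcal T}|\mathcal S\cup\mathcal T|\le K-U$. The least key rate over all schedules and communication rates is $a^*/U$. It is achieved with $R_X=R_Y=1$ by rotating fixed clusters through the servers.*

For the same families, a single server needs key rate $a^*$ [5].

**Remark 1 (Intuitive Explanation of Theorem 1).** No server sees more than a fraction $b_i$ of the uploads of a protected user $i$, so its key can be reused at different servers. Moreover, a server that hosts two bystanders needs only one of them to mask its broadcast. It can keep the other upload for a later round without bystanders. So only the *average* number of bystanders matters. Generic coefficients make this work without the server knowing who the bystanders are.

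Now let $V_u=V$ for all $u$. Let $\mathfrak S$ and $\mathfrak T$ consist of all sets of size at most $s\ge1$ and at most $t$, respectively. By (2), we may assume $s+t\le K-1$, and equality means that all inputs are protected jointly. Put

$$a=s+t,\qquad h=K-a,\qquad p=\binom aV\Big/\binom KV,\qquad \theta=\binom tV\Big/\binom aV,$$

with $\theta=0$ if $t<V$. Define

$$\Phi(x)=\frac aU+\frac as\,(U-1)(1-\theta)\,x.\tag{4}$$

**Theorem 2.** *In this threshold setting, let the schedule be chosen freely. Then*

$$R^*_{Z_\Sigma}=\Phi\big((1-h/U)^+\big).$$

*The region is a box if $h\ge U$, or $h=1$, or $t<V$. For memoryless servers, the region is always a box and $R^*_{Z_\Sigma}=\Phi(p)$.*

**Corollary 2.** *Let $K\ge4$ be a power of two, $s=K/2$ and $t=0$. Minimize $R^*_{Z_\Sigma}$ over the factorizations $K=UV$ with $U\ge2$. The result is $\Theta(\sqrt K)$ for constant schedules, $\Theta(\log K)$ for free schedules with memoryless servers, and $1$ for free schedules with server memory.*

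**Remark 2 (Intuitive Explanation of Theorem 2).** The argument of $\Phi$ is the fraction of broadcasts that no bystander masks. Without memory, it is the probability $p$ that a cluster has no bystander. With memory, it is the amount by which the mean number $h/U$ of bystanders falls short of one.

When all inputs are protected jointly ($h=1$), both cases give

$$R^*_{Z_\Sigma}=\frac{K-1}{K-1-t}\left(U+V-2-\frac tU-(U-1)\binom tV\Big/\binom KV\right).$$

For $t\le(K-1)/2$, this is at most $2(U+V-2)$. With $U=V=\sqrt K$ and nearly half of the users colluding, the rate $\Theta(K)$ of [2] therefore drops to $\Theta(\sqrt K)$.

## IV. Proof of Theorem 1

We first treat the rotating schedule of Example 1.

### A. Converse Proof of Example 1

A server receives $2n/3$ uploads from a given couple $\mathcal S$. Each upload must carry a new input, so together they have entropy at least $2n/3$ (Lemma 1). They are functions of $(W_{\mathcal S},Z_{\mathcal S})$ and independent of $W_{\mathcal S}$. Hence $H(Z_{\mathcal S})\ge2n/3$.

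### B. Achievability Proof of Example 1

Let $q=3$ and $L=1$. The source key has two symbols $N_j,N_j'$ for each period $j$, and one further symbol $N_0$. In round $r$ of period $j$, each couple $(i,i')$ uploads

$$X_{i,r}=W_{i,r}+\mathbb 1[r=3j-2]\,N_j-X_{i,r-1},\qquad X_{i',r}=W_{i',r}+N'_j+\mathbb 1[r=1]\,N_0,$$

where $X_{i,0}=0$. A server broadcasts the sum of its two current uploads and the upload that it received from a first member in the previous round. The three broadcasts add up to $\Sigma_r$, and the key rate is $2/3+1/n$.

Fix a server $k$, a couple $\mathcal S$ and any value of $W_{\mathcal S}$. We show that the view can be made zero, which implies security by linearity (Section VI). Period by period, choose $N_j$ and $N'_j$ to cancel the two uploads of $\mathcal S$ to $k$. If $\mathcal S$ starts at another server, use $N_0$ to cancel that server's first broadcast, and otherwise set $N_0=0$. Whenever another server hosts $\mathcal S$ in a later round, cancel its broadcast with the stored upload, which came from a bystander. Cancel every remaining broadcast with the upload of the second member of the couple being hosted.

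### C. General Converse Proof of Theorem 1

Order all messages by round, with uploads before broadcasts within a round. The *owners* of a message are $\mathcal O(X_{i,r})=\{i\}$ and $\mathcal O(Y_{u,r})=\mathcal K_{u,r}$. Write $\Omega_{\mathcal A}=(W_{\mathcal A},Z_{\mathcal A})$. For a message $M$ of $\Pi_k$, and for any upload, define

$$\psi_k(M,\mathcal A)=H(M\mid\text{earlier messages of }\Pi_k,\ \Omega_{\mathcal A}),$$

$$x_{i,r}(\mathcal A)=H(X_{i,r}\mid\text{all earlier uploads},\ \Omega_{\mathcal A}).$$

Both are nonincreasing in $\mathcal A$. Earlier uploads determine earlier broadcasts, so

$$\psi_k(X_{i,r},\mathcal A)\ge x_{i,r}(\mathcal A)\qquad\text{for }i\in\mathcal K_{k,r}.\tag{5}$$

The first lemma extends [1, Lemma 1] to many rounds.

**Lemma 1.** *If $\mathcal O(M)\not\subseteq\mathcal A$, then $\psi_k(M,\mathcal A)\ge1$. If $i\notin\mathcal A$, then $x_{i,r}(\mathcal A)\ge1$.*

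*Proof.* Let $i\in\mathcal K_{u,r}\setminus\mathcal A$. Condition on the source key and on all inputs except $W_{i,r}$. This fixes $\Omega_{\mathcal A}$ and every message of the first $r$ rounds other than $X_{i,r}$ and $Y_{u,r}$. A server other than $u$ decodes $\Sigma_r$, so $Y_{u,r}$ determines $W_{i,r}$. So does $X_{i,r}$, because it determines $Y_{u,r}$. Both messages therefore have conditional entropy at least $1$. Conditioning on less cannot reduce it. ∎

**Lemma 2.** *For every $k$ and every proper pair, with $\mathcal A=\mathcal S\cup\mathcal T$,*

$$H(Z_{\mathcal S}\mid Z_{\mathcal T})\ge\sum_{M\in\Pi_k}\big[\psi_k(M,\mathcal T)-\psi_k(M,\mathcal A)\big],\tag{6}$$

*and every term of the sum is nonnegative.*

*Proof.* By the chain rule, the sum equals $I(\Pi_k;W_{\mathcal S}\mid\Omega_{\mathcal T})+I(\Pi_k;Z_{\mathcal S}\mid\Omega_{\mathcal T},W_{\mathcal S})$. The first term is zero by (2), and the second is at most $H(Z_{\mathcal S}\mid Z_{\mathcal T})$. Nonnegativity follows from monotonicity. ∎

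**Lemma 3.** *If $u\ne k$ and $\mathcal B=\mathcal K\setminus\mathcal A$, then $\sum_r\psi_k(Y_{u,r},\mathcal A)\le nR_Xf(\mathcal B,u)$.*

*Proof.* Let $\Xi$ collect the $nf(\mathcal B,u)$ uploads from $\mathcal B$ to $u$. The earlier messages of $\Pi_k$ determine all broadcasts of earlier rounds. Together with $\Omega_{\mathcal A}$ and $\Xi$, they determine $Y_{u,r}$. Hence

$$\psi_k(Y_{u,r},\mathcal A)=I(Y_{u,r};\Xi\mid\text{earlier messages of }\Pi_k,\ \Omega_{\mathcal A}).$$

By the chain rule, the sum over $r$ is at most $I(\Pi_k;\Xi\mid\Omega_{\mathcal A})\le H(\Xi)$. ∎

By Lemma 1, each upload from $\mathcal S$ to $k$ contributes at least $1$ to (6). Thus $H(Z_{\mathcal S}\mid Z_{\mathcal T})\ge nf(\mathcal S,k)$. For a protected $i\in\mathcal T$, apply this to the proper pair $(\{i\},\mathcal T\setminus\{i\})$ and maximize over the server. This gives $H(Z_i\mid Z_{\mathcal T\setminus\{i\}})\ge nb_i$, and so $H(Z_{\mathcal T})\ge nb(\mathcal T)$. Every scheme therefore satisfies

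$$R_{Z_\Sigma}\ge b(\mathcal T)+f(\mathcal S,k).\tag{7}$$

Under Condition 1, the sum in (3) vanishes, and (7) is the converse at all communication rates.

Under Condition 2, Lemmas 1 and 3 show that the broadcasts of each $u\ne k$ contribute at least $n(1-R_Xf(\mathcal B,u))^+$ to (6). Adding the uploads and letting $R_X\to1$ gives $R^*_{Z_\Sigma}\ge\bar e$.

### D. General Achievability Proof of Theorem 1

We choose coefficients in the algebraic closure $\mathbb K$ of $\mathbb F_q$. Each rank requirement holds outside the zero set of a nonzero polynomial, so finitely many of them can be met together. The chosen coefficients lie in a finite extension $\mathbb F$ of $\mathbb F_q$. We read an input as a *word* in $\mathbb F^d$, so that $L=d\,[\mathbb F:\mathbb F_q]$. In this section $d=1$.

We also use the following *compression step*. Suppose that finitely many linear maps on a space $\mathcal Z$ each have rank at most $m$. Then the span of $m$ generic vectors of $\mathcal Z$ has the same image as $\mathcal Z$ under each map.

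#### 1) Messages

The first $m_1\ge1$ periods are *plain*. The remaining $m_2$ periods, which contain $n_2=m_2P$ rounds, are *mixed*. The key $Z_i$ consists of words $Z_{i,r}$ with $\sum_iZ_{i,r}=0$ for each $r$. The messages are

$$X_{i,r}=W_{i,r}+Z_{i,r}-\sum_{r'<r}c_{i,r,r'}X_{i,r'},\tag{8}$$

$$Y_{u,r}=\sum_{i\in\mathcal K_{u,r}}X_{i,r}+\sum_{r'<r}\ \sum_{i\in\mathcal K_{u,r'}}c_{i,r,r'}X_{i,r'},\tag{9}$$

where the scalars $c_{i,r,r'}$ are zero when $r$ is plain. Then $\sum_uY_{u,r}=\Sigma_r$, so the scheme is correct and has $R_X=R_Y=1$. For fixed keys, (8) is a bijection between a user's inputs and its uploads.

Fix a set $\mathcal B$ and a server $u$. A *visit* is a pair $(j,r)$ with $j\in\mathcal B\cap\mathcal K_{u,r}$, and a round without a visit is *empty*. Mark one visit in each nonempty round, and call the other visits *spare*. If a period has $\epsilon$ empty rounds and $\sigma$ spare visits, then

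$$\epsilon-\sigma=P\,(1-f(\mathcal B,u)).\tag{10}$$

Go through the empty mixed rounds in order. Assign to each an unused spare visit from an earlier period, if there is one. A round is *covered* if it is nonempty or has been assigned a visit.

**Lemma 4.** *The scalars $c_{i,r,r'}$ can be chosen so that the following hold for all $\mathcal B$ and $u$.*

1. *Whatever the other uploads are, the uploads from $\mathcal B$ to $u$ can give the broadcasts of $u$ in the covered rounds any prescribed values.*
2. *Each mixed period has at most $(\epsilon-\sigma)^+$ uncovered rounds. It has none if $(m_1-1)\sigma\ge m_2(\epsilon-\sigma)$.*

*Proof.* Consider the square matrix of the coefficients with which the marked and assigned visits enter the covered broadcasts. Set $c_{j,r,r'}=1$ if $(j,r')$ is assigned to $r$, and $0$ otherwise. An empty covered round then involves only its assigned visit, and a nonempty round involves no marked visit but its own. The matrix is triangular with unit diagonal. Its determinant is therefore a nonzero polynomial in the scalars, which proves part 1.

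At the start of a mixed period, the $\sigma$ spare visits of the previous period are unused. This gives the first claim of part 2. The second hypothesis implies $(m_1+m-1)\sigma\ge m\epsilon$ for all $m\le m_2$, so the spare visits never run out. ∎

Let $\mathbf C_i$ be the unit lower triangular matrix with entries $c_{i,r,r'}$, indexed by the mixed rounds. Let $\mathbf Q_{i,k}$ consist of the rows of $\mathbf C_i^{-1}$ for the rounds that $i$ spends at $k$. It has full row rank $n_2f_{i,k}$. By (8), the mixed keys $Z_i^{\rm mix}$ enter the mixed uploads from $i$ to $k$ as $\mathbf Q_{i,k}Z_i^{\rm mix}$.

#### 2) Keys under Condition 1

We draw the plain and mixed keys independently. For every $k$ and every proper pair, they will have the following properties.

- **(P)** The plain keys can vanish on $\mathcal T$ while the sums $\sum_{i\in\mathcal D}Z_{i,r}$, over all exposed blocks $\mathcal D$ of all plain rounds $r$, take any prescribed values.
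- **(M)** The mixed keys can vanish on $\mathcal T$ while $(\mathbf Q_{i,k}Z_i^{\rm mix})_{i\in\mathcal S}$ takes any prescribed value.

Take $m_1=1$. By (10) and Lemma 4, all mixed rounds are covered. In each plain round, use uniform zero-sum keys. These cost $(K-1)P$ words and satisfy (P), because $\mathcal B\ne\emptyset$.

For the mixed rounds, choose matrices $\mathbf G_i$ of size $n_2\times n_2b_i$ with two properties. First, $\mathbf Q_{i,k}\mathbf G_i$ has full row rank for all $k$ and all protected $i$. Second, $[\mathbf G_j]_{j\in\mathcal B}$ has rank $n_2$ for every proper pair. Generic matrices have both, since $b_i\ge f_{i,k}$ and $b(\mathcal B)\ge1$.

Let $\mathcal Z=\{(z_i)_i:\sum_i\mathbf G_iz_i=0\}$. By the second property, $z_{\mathcal S\cup\mathcal T}$ is unconstrained on $\mathcal Z$. So the map

$$z\mapsto\big(z_{\mathcal T},\ (\mathbf Q_{i,k}\mathbf G_iz_i)_{i\in\mathcal S}\big)$$

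is onto a space of dimension $n_2(b(\mathcal T)+f(\mathcal S,k))\le n_2\bar e$. Compress $\mathcal Z$ to dimension at most $n_2\bar e$, draw $z$ uniformly from the result, and set $Z_i^{\rm mix}=\mathbf G_iz_i$. Then (M) holds, and the key rate tends to at most $\bar e$ as $m_2\to\infty$.

#### 3) Keys under Condition 2

Take $m_1=1$, and fix $k$ and a proper pair $(\mathcal S,\emptyset)$. Let $\mathcal L_{k,\mathcal S}$ be the space of views that arise when only bystanders send nonzero uploads. The bystanders' uploads to $k$ are arbitrary and do not appear in (9) for $u\ne k$. By Lemma 4, the codimension of $\mathcal L_{k,\mathcal S}$ among all message tuples is at most

$$nf(\mathcal S,k)+\sum_{u\ne k}\big[P+n(1-f(\mathcal B,u))^+\big]\le n\bar e+UP.$$

Let $\phi_{k,\mathcal S}$ send a zero-sum array $(Z_{i,r})$ to the view that it produces with zero inputs, taken modulo $\mathcal L_{k,\mathcal S}$. Compress the space of zero-sum arrays to dimension at most $n\bar e+UP$, keeping the images of all these maps. Draw the keys uniformly from the result. The rate again tends to at most $\bar e$.

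Both schemes are shown to be secure in Section VI.

*Proof of Corollary 1.* Every schedule has $b_i\ge1/U$ and $\max_kf(\mathcal S,k)\ge|\mathcal S|/U$. So (7) gives the lower bound $a^*/U$. Rotation has $f_{i,u}=1/U$, and hence $b(\mathcal B)=f(\mathcal B,u)=|\mathcal B|/U\ge1$. Condition 1 holds and $\bar e=a^*/U$. ∎

## V. Proof of Theorem 2

### A. General Converse Proof of Theorem 2

Fix any schedule and scheme. Choose $k$ uniformly. Independently, choose uniformly random disjoint sets $\mathcal S$ and $\mathcal T$ of sizes $s$ and $t$, and let $\mathcal A=\mathcal S\cup\mathcal T$.

Let $\eta(j)$ be the average of $H(Z_{\mathcal J})/n$ over all sets $\mathcal J$ of size $j$. By Han's inequality [11], $\eta(j)/j$ is nonincreasing, so

$$\eta(a)\ge\frac as\big(\eta(a)-\eta(t)\big).\tag{11}$$

Define $\rho$ by

$$nh\rho=\mathbb E\,H(X_{\mathcal B}\mid\Omega_{\mathcal A})=\mathbb E\sum_{j\in\mathcal B}\sum_rx_{j,r}(\mathcal A).$$

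Lemma 1 and the upload length give $1\le\rho\le R_X$. Since $H(X_{\mathcal B}\mid\Omega_{\mathcal A})\le nh+H(Z_{\mathcal B}\mid Z_{\mathcal A})$, we also have

$$\eta(K)-\eta(a)\ge h(\rho-1).\tag{12}$$

We now take the expectation of (6). Its left side becomes $n(\eta(a)-\eta(t))$.

*Uploads.* By (5), the uploads from $\mathcal S$ contribute at least

$$\frac{s}{UK}\sum_{i,r}\mathbb E[x_{i,r}(\mathcal T)\mid i\in\mathcal S]\ \ge\ \frac{s}{UK}\sum_{i,r}\mathbb E[x_{i,r}(\mathcal A)\mid i\in\mathcal B]\ =\ \frac{ns\rho}{U}.\tag{13}$$

The inequality holds because the two conditional distributions are those of a uniform $t$-subset and a uniform $a$-subset of $\mathcal K\setminus\{i\}$, and $x_{i,r}$ is nonincreasing.

*Broadcasts.* Fix $k$, $\mathcal A$ and a broadcast $M$ of $\Pi_k$. If $\psi_k(M,\mathcal A)<1$, then $\mathcal O(M)\subseteq\mathcal A$ by Lemma 1. In that case $\mathcal O(M)\not\subseteq\mathcal T$ with probability $1-\theta$, and then $\psi_k(M,\mathcal T)\ge1$. Therefore

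$$\mathbb E\big[\psi_k(M,\mathcal T)-\psi_k(M,\mathcal A)\mid k,\mathcal A\big]\ge(1-\theta)\big(1-\psi_k(M,\mathcal A)\big)^+.\tag{14}$$

The view is a function of the uploads, so $\sum_{M\in\Pi_k}\psi_k(M,\mathcal A)\le H(X_{\mathcal B}\mid\Omega_{\mathcal A})$. Subtracting the upload terms by means of (5) gives

$$\sum_{M\text{ broadcast}}\psi_k(M,\mathcal A)\le\sum_r\sum_{j\in\mathcal B\setminus\mathcal K_{k,r}}x_{j,r}(\mathcal A).$$

The right side has expectation $nh\rho(U-1)/U$, and the view contains $n(U-1)$ broadcasts. By (14) and the convexity of $x^+$, the broadcasts contribute at least $n(1-\theta)(U-1)(1-\rho h/U)^+$.

Combining this with (11)–(13) and $R_{Z_\Sigma}\ge\eta(K)$, we obtain

$$R_{Z_\Sigma}\ge\Gamma(\rho):=\frac{a\rho}U+\frac as(1-\theta)(U-1)\Big(1-\frac{\rho h}U\Big)^++h(\rho-1).\tag{15}$$

The function $\Gamma$ is continuous, and $\Gamma(1)=\Phi((1-h/U)^+)$. Letting $R_X\to1$ proves the lower bound on $R^*_{Z_\Sigma}$.

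For the box claims, it suffices that $\Gamma$ is nondecreasing on $[1,\infty)$. This is clear if $h\ge U$. If $h<U$, its slope is at least

$$\gamma=\frac aU+h-\frac{a(1-\theta)(U-1)h}{sU}.$$

- If $h=1$, a union bound gives $1-\theta\le Vs/a$. Hence $\gamma\ge1+(a-(U-1)V)/U>0$.
- If $t<V$, then $\theta=0$ and $\gamma=a/U+h(a-tU)/(sU)$. This is positive because $tU\le K-U<a$.

For memoryless servers, $\psi_k(M,\mathcal A)=0$ whenever $\mathcal O(M)\subseteq\mathcal A$. For a broadcast, this has probability $p$. Then (11), (13) and (14) give $R_{Z_\Sigma}\ge\Phi(p)$ at all communication rates.

### B. General Achievability Proof of Theorem 2

Let one period list every association exactly $s$ times, so that $f_{i,u}=1/U$. Use the messages (8) and (9). Every proper pair extends to one with $|\mathcal S|=s$ and $|\mathcal T|=t$, and (2) passes to subsets. We therefore consider only pairs of these sizes.

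Choose distinct scalars $\alpha_i$ for $i\in\mathcal K$. A *codeword* is a tuple of words $(z_i)_{i\in\mathcal K}$ with

$$\sum_i\alpha_i^{\,l}z_i=0,\qquad l=0,\dots,h-1.\tag{16}$$

Any $a$ of its entries can be prescribed freely and determine the rest. A uniform codeword thus costs $a$ words.

#### 1) Plain keys

Fix $(k,\mathcal S,\mathcal T)$. Over one period, the number of blocks inside a given $j$-subset of $\mathcal H$ is

$$g(j)=P\left[\frac jU+(U-1)\frac{\binom{j+t}V-\binom tV}{\binom KV}\right].$$

Put $\beta=g(s)/s$, which is an integer because each association appears $s$ times. Since $g$ is convex and $g(0)=0$,

$$g(j)\le\beta j\qquad\text{for }j\le s.\tag{17}$$

For each plain period, draw $\beta$ independent uniform codewords $(z_{i,j})_{i\in\mathcal K}$, $j\in[\beta]$. In round $r\in[P]$ of that period, set

$$Z_{i,r}=\sum_{l=0}^{h-1}\sum_{j=1}^{\beta}\alpha_i^{\,l}\,\mathbf G_{r,l,j}\,z_{i,j},\tag{18}$$

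where the $\mathbf G_{r,l,j}$ are $d\times d$ matrices. These keys sum to zero by (16), and they cost $a\beta/P=\Phi(p)$ words per round. Lemma 5 in Section VI shows that $d$ and the matrices can be chosen so that (P) holds. With $m_2=0$, this is the memoryless scheme.

#### 2) Mixed keys

Choose an $n_2\times(n_2/U)$ matrix $\mathbf G$ such that every $\mathbf Q_{i,k}\mathbf G$ is invertible. Draw $n_2/U$ further independent codewords. Let $z_i$ collect their $i$-th entries, and set $Z_i^{\rm mix}=\mathbf Gz_i$. These keys sum to zero and satisfy (M). They cost $a/U=\Phi(0)$ words per round.

#### 3) Rate

The key rate is $\Phi(\lambda p)$, where $\lambda=m_1/(m_1+m_2)$. In Lemma 4 we have $\epsilon=Pp$ and $\epsilon-\sigma=P(1-h/U)$.

- If $h\ge U$, take $m_1=1$ and let $m_2\to\infty$. Then $\lambda p\to0$.
- If $h<U$, take $m_2=\lfloor(m_1-1)\sigma/(\epsilon-\sigma)\rfloor$ and let $m_1\to\infty$. Then $\lambda\to(\epsilon-\sigma)/\epsilon$, so $\lambda p\to1-h/U$.

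In both cases every mixed round is covered, and the rate tends to $\Phi((1-h/U)^+)$.

*Proof of Corollary 2.* For a constant schedule, Theorem 1 gives $V+U/2-1$, whose minimum is $\Theta(\sqrt K)$.

For memoryless servers, the rate is $V/2+(U-1)p$. We have $p\le2^{-V}$, and $p\ge4^{-V}$ when $V\le K/4$. A power of two $V$ between $\log_2K$ and $2\log_2K$ gives rate $O(\log K)$. Conversely, either $V>\frac14\log_2K$, or $(U-1)p=\Omega(\sqrt K/\log K)$.

With memory, the rate is $V/2$ for $V\ge2$ and $K/2$ for $V=1$. ∎

## VI. Proof of Security

Fix $k$ and a proper pair. The observation $(\Pi_k,W_{\mathcal T},Z_{\mathcal T})$ is a linear function of the inputs and the source key, which are jointly uniform. It suffices to find, for each value $w$, inputs and a source key with $W_{\mathcal S}=w$ and observation zero. Adding this configuration shifts $W_{\mathcal S}$ by $w$ and preserves both the distribution and the observation. This proves (2).

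*Theorem 1 under Condition 1, and Theorem 2.* Set $W_{\mathcal S}=w$ and $W_{\mathcal T}=0$. Then make the following choices in order.

1. By (P), choose plain keys that vanish on $\mathcal T$ and make the uploads of every exposed block of a plain round sum to zero.
2. By (M), choose mixed keys that vanish on $\mathcal T$ and cancel the mixed uploads from $\mathcal S$ to $k$.
3. Through the bystanders' inputs, set their uploads to $k$ to zero. By Lemma 4, choose their uploads to each $u\ne k$ to cancel the covered broadcasts of $u$.

All uploads of $\mathcal T$ are zero, and so are all uploads to $k$. An uncovered round is plain and empty. Its broadcast is the sum over an exposed block, or involves only users of $\mathcal T$. In either case it is zero.

*Theorem 1 under Condition 2.* Since $\mathcal B\ne\emptyset$, some zero-sum array equals $-w$ on $\mathcal S$. With this array, all uploads of $\mathcal S$ vanish, so the view lies in $\mathcal L_{k,\mathcal S}$. Replace the array by one from the compressed space with the same image under $\phi_{k,\mathcal S}$. The view stays in $\mathcal L_{k,\mathcal S}$, and the bystanders' inputs can cancel it.

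The last step is to establish (P) for the keys (18). We use the following characterization of full noncommutative rank; see [12] and [13, Sections 1.2–1.3].

**Fact.** *Let $A_1,\dots,A_m:E\to\tilde E$ be linear maps between spaces of the same finite dimension over an algebraically closed field. Suppose that $\dim\sum_jA_j(E')\ge\dim E'$ for every subspace $E'\subseteq E$. Then, for some $d$, there are $d\times d$ matrices $M_j$ such that $\sum_jA_j\otimes M_j$ is invertible.*

**Lemma 5.** *There are $d$ and matrices $\mathbf G_{r,l,j}$ such that, for all $(k,\mathcal S,\mathcal T)$ with $|\mathcal S|=s$ and $|\mathcal T|=t$, the map*

$$(z_{i,j})_{i\in\mathcal S,\,j\in[\beta]}\ \longmapsto\ \Big(\sum_{i\in\mathcal D}Z_{i,r}\Big)_{r\in[P],\ \mathcal D\text{ exposed in round }r}\tag{19}$$

*is a bijection.*

This implies (P), because the codeword entries on $\mathcal S\cup\mathcal T$ are free.

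*Proof.* It suffices to treat one triple. Indeed, if $d$ works, then block diagonal matrices show that every multiple of $d$ works. For a common multiple, the determinants for all triples are nonzero polynomials.

*Step 1: reduction to an inequality for subspaces.* Let $E_r\subseteq\mathbb K^{\mathcal S}$ be spanned by the indicator vectors of the exposed blocks of round $r$. The space $E=\bigoplus_rE_r$ has dimension $s\beta$. Let $\Lambda=\operatorname{diag}(\alpha_i)_{i\in\mathcal S}$. Let $A_{r,l,j}:E\to(\mathbb K^{\mathcal S})^\beta$ take the $r$-th component, apply $\Lambda^l$, and place the result in position $j$. The transpose of the matrix of (19) is $\sum A_{r,l,j}\otimes\mathbf G_{r,l,j}^{\top}$.

Given $E'\subseteq E$, let $F\subseteq\mathbb K^{\mathcal S}$ be spanned by all components of its vectors. Put $F^+=F+\Lambda F+\dots+\Lambda^{h-1}F$. Then $E'\subseteq\bigoplus_r(E_r\cap F)$ and $\sum A_{r,l,j}(E')=(F^+)^\beta$. By the Fact, it is enough to prove

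$$\sum_r\dim(E_r\cap F)\le\beta\dim F^+\qquad\text{for every subspace }F.\tag{20}$$

Suppose that two consecutive terms of the chain $F\subseteq F+\Lambda F\subseteq\dots\subseteq F^+$ are equal. Then $F^+$ is invariant under $\Lambda$. Since the $\alpha_i$ are distinct, $F^+=\mathbb K^{\mathcal J}$ for some $\mathcal J\subseteq\mathcal S$. The left side of (20) is then at most $g(|\mathcal J|)$, and (17) gives (20).

Otherwise $\dim F^+\ge\dim F+h-1$. It remains to show, for all $F$, that

$$\delta(F):=\sum_r\dim(E_r\cap F)-\beta\dim F\le(h-1)\beta.\tag{21}$$

*Step 2: symmetry.* We have $\delta(F+F')+\delta(F\cap F')\ge\delta(F)+\delta(F')$. So the sum of two maximizers of $\delta$ is a maximizer, and there is a unique largest one, $F^*$. Every invertible linear map that permutes the list $(E_r)_r$ fixes $F^*$. Permutations of $\mathcal S$ are such maps, because all associations appear equally often.

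A permutation-invariant subspace that contains a nonconstant vector contains every difference of two unit vectors. So the only invariant subspaces are $0$, the constant vectors, the zero-sum hyperplane and the whole space. Note that $\delta$ vanishes on $0$ and on the whole space.

*Step 3: the case $h\ge2$.* Any hyperplane has $\delta\le s\beta-(s-1)\beta=\beta$. If $E_r$ contains the all-one vector $\mathbf 1$, then $\mathcal S$ and $\mathcal B$ are both unions of blocks of round $r$. The smaller of the two then contains a block, so there are at most $g(\min\{s,h\})\le h\beta$ such rounds. Hence the constants have $\delta\le(h-1)\beta$. This proves (21).

*Step 4: the case $h=1$.* Let $m=|\mathcal H|=s+1$, and identify $\mathbb K^{\mathcal S}$ with $\mathbb K^{\mathcal H}/\langle\mathbf 1\rangle$. Then $E_r$ is the image of the span of *all* block indicators of round $r$. So $F^*$ is invariant under all permutations of $\mathcal H$. Apart from $0$ and the whole space, the only candidate is the image $F_0$ of the zero-sum hyperplane, when this hyperplane contains $\mathbf 1$.

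Since $F_0$ has codimension one, $\delta(F_0)=\beta-|\{r:E_r\not\subseteq F_0\}|$. A round with a singleton block has $E_r\not\subseteq F_0$. Let $\nu$ be the number of blocks of a uniformly random round, so that $s\beta=P\,\mathbb E[\nu-1]$. It therefore suffices to show $\mathbb E\Delta\ge0$, where

$$\Delta=s\cdot\mathbb 1[\text{some block is a singleton}]-(\nu-1).$$

Suppose first that $m\ge U$. Let $\omega\ge1/U$ be the probability that a given server hosts a user of $\mathcal H$. Then $\mathbb E\nu=m/U+(U-1)\omega$, and server $k$ supplies a singleton with probability $\omega$. Hence $\mathbb E\Delta\ge(m-U)(\omega-1/U)\ge0$.

Now suppose that $m<U$. Give each server $V$ seats, and seat the users of $\mathcal H$ uniformly at random. A seating with a singleton block has $\Delta=m-\nu\ge0$. Call the other seatings *bad*. They occupy $\nu\le m/2$ servers, so $\Delta\ge1-m/2$.

Fix one user of $\mathcal H$. In a bad seating, move that user to a server that hosts no user of $\mathcal H$. There are at least $(U-m/2)V\ge mV/2$ ways to do so. Each result has a singleton block and at most $m/2+1$ blocks, so it has $\Delta\ge m/2-1$.

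Each result comes from at most $mV/2$ bad seatings, since the user's former server is among the at most $m/2$ servers occupied by the others. So there are at least as many results as bad seatings, and $\mathbb E\Delta\ge0$. ∎

## VII. Conclusion

Changing servers saves key in two ways, without extra communication. A user can reuse its key at different servers, and a server can mask a broadcast with uploads from earlier rounds. At minimum communication, we determined the resulting key rate for all threshold constraints with equal loads, and for heterogeneous constraints under the two conditions of Theorem 1.

Two cases remain open. The first is heterogeneous collusion outside Condition 1. The second is the threshold regime with $2\le h<U$ and $t\ge V$ when $R_X>1$. There the bound (15) can decrease in $\rho$, so longer uploads might save further key. Colluding servers and inputs that are correlated over time lie outside our model and would need a separate analysis.
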